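# Logarithmically Many Deterministic Policies Suffice for Constrained Reinforcement Learning in Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions from constrained to ordinary reinforcement learning (RL) return a mixture of deterministic policies, each of which must be stored. Known bounds on the size of the mixture are linear in the number of constraints or polynomial in the inverse accuracy. We show that in low-rank MDPs neither dependence is needed.

In a discounted MDP of rank $d$ with $A$ actions, any policy can be replaced by a mixture of $O(dA\log\frac{dA}{1-\gamma}\log\frac1\epsilon)$ stationary deterministic policies that increases no nonnegative cost by a factor of more than $1+\epsilon$. For additive error $\epsilon$ in all bounded costs, $O(dA\log^2\frac{dA}{\epsilon})$ policies suffice at every discount factor. Neither bound depends on the number of states or constraints, and both are optimal up to one logarithmic factor.

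For episodes of length $H$ we determine the exact orders. Under rank $d$, $\Theta(dAH\log\frac1\epsilon)$ policies are necessary and sufficient. Under coverability $C$, the order is $\Theta(\min\{C/\epsilon^2,\,C\sqrt H/\epsilon\})$.

## 1 Introduction

A constrained RL problem may have no feasible deterministic policy, although many RL algorithms return only deterministic ones. The usual remedy is to store several policies and draw one at the start of each episode. How many must be stored?

The paper *A Reduction Approach to Constrained Reinforcement Learning* (Anonymous) answers this in terms of the number $m$ of measurements. Its C2RL method stores at most $m+1$ policies, and an example with $m+1$ actions shows that this is worst-case optimal. However, $m$ can be enormous. Restricting the actions taken on every subgroup of a population can require exponentially many constraints. Imitating a reference policy requires one measurement per state-action pair.

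We bound the memory by the structure of the environment instead. The parameter is the dimension $d$ of the span of the *state* occupancies, which is at most one more than the rank of the transition matrix. The *state-action* occupancies still form a polytope of dimension up to $|\mathcal S|(A-1)$, so Carathéodory's theorem gives no useful bound.

Our main theorem shows that every point of this polytope is a mixture of deterministic policies with geometrically decreasing weights, whose ratio is $1-1/\tilde O(dA)$. Truncating the series gives one small mixture that works for all constraints simultaneously. The guarantee is multiplicative, so it also protects constraints on very rare events.

**Table 1:** Number of deterministic policies in the mixture. Here $\epsilon$ measures distance, not squared distance, and additive guarantees assume normalized measurements.

| Result | Assumption | Guarantee | Policies |
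|---|---|---|---|
| Miryoosefi et al. (2019) | none | Euclidean error $\epsilon$ | $O(1/\epsilon^2)$ |
| Althöfer (1994) | none | error $\epsilon$ in $m$ costs | $O(\log m/\epsilon^2)$ |
| C2RL (Anonymous) | none | $m$ measurements | $m+1$ |
| Theorem 4.5 | rank $d$ | factor $1+\epsilon$, all costs | $O(dA\log\frac{dA}{1-\gamma}\log\frac1\epsilon)$ |
| Theorem 4.6 | rank $d$ | error $\epsilon$, all costs | $O(dA\log\frac{dA}\epsilon\log\frac1\epsilon)$ |
| Theorem 5.1 | rank $d$, episodic | factor $1+\epsilon$, all costs | $\Theta(dAH\log\frac1\epsilon)$ |
| Theorem 5.2 | coverability $C$, episodic | error $\epsilon$, all costs | $\Theta(\min\{C/\epsilon^2,C\sqrt H/\epsilon\})$ |

## 2 Related Work

One line of work represents occupancies exactly. Feinberg & Rothblum (2012) split a stationary policy into deterministic ones, using one more for each extra action in its support. Dufour & Prieto-Rumeau (2025) relate the size of such mixtures to the dimension of a face of the occupancy set. In atomless models a single deterministic policy matches finitely many criteria (Feinberg & Piunovskiy, 2018), but this fails in finite MDPs.

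A second line gives approximate mixtures, through online learning (Le et al., 2019; Miryoosefi et al., 2019; Eaton et al., 2025) or approximate Carathéodory theorems (Althöfer, 1994; Combettes & Pokutta, 2019). The dimension-free rate $1/\epsilon^2$ is optimal for general polytopes (Mirrokni et al., 2017). Linear rates for Frank-Wolfe methods depend on a condition number of the polytope (Lacoste-Julien & Jaggi, 2015).

Low rank (Agarwal et al., 2020; Huang et al., 2023) and coverability (Xie et al., 2023) are standard assumptions in the study of sample complexity. To our knowledge, their effect on the size of mixtures has not been determined.

Several of our tools have earlier sources. Repeatedly subtracting a policy is the analogue of greedy flow decomposition (Vatinlen et al., 2008). Barycentric spanners are from Awerbuch & Kleinberg (2008). Raising a potential until it is blocked everywhere is the idea of dual ascent, as for arborescences (Edmonds, 1967). Lemma 4.3 draws on the volume argument for outlier removal of Dunagan & Vempala (2004), and on the use of volumes of Minkowski sums in sparsification by Reis & Rothvoss (2026).

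## 3 Preliminaries

An MDP has a finite state set $\mathcal S$, at most $A\ge2$ actions per state, transitions $P$, initial distribution $\beta$ and discount $\gamma\in(0,1)$. We delete unreachable states. The *occupancy* and *state occupancy* of a policy $\pi$ are
$$x^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Pr}^\pi(s_t=s,a_t=a),\qquad \rho^\pi(s)=\sum_a x^\pi(s,a).$$
The occupancies are exactly the nonnegative solutions of
$$\sum_a x(s,a)=(1-\gamma)\beta(s)+\gamma\sum_{s',a'}P(s|s',a')x(s',a'). \tag{1}$$
A solution with state marginal $\rho$ is generated by the stationary policy $\pi(a|s)=x(s,a)/\rho(s)$, chosen arbitrarily where $\rho(s)=0$ (Altman, 1999). Write $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. By (1), every occupancy $x$ and every $V\in\mathbb R^{\mathcal S}$ satisfy
$$\sum_{s,a}x(s,a)\big(V(s)-\gamma PV(s,a)\big)=(1-\gamma)\langle\beta,V\rangle. \tag{2}$$

A *deterministic policy* $\sigma$ maps states to actions. A *mixture* $\mu$ draws one such policy for the whole episode, so $x^\mu=\sum_\sigma\mu(\sigma)x^\sigma$. Given measurements $\boldsymbol c(s,a)\in\mathbb R^m$, put $\boldsymbol c(\mu)=\sum_{s,a}x^\mu(s,a)\boldsymbol c(s,a)$. The constrained problem asks for $\boldsymbol c(\mu)\in\Omega$, where $\Omega$ is a target set.

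The *occupancy rank* is $d=\dim L$, where $L=\operatorname{span}\{\rho^\pi\}$. Appendix A shows that
$$d-1=\dim\operatorname{span}\{P(\cdot|s,a)-P(\cdot|s,a'):s,a,a'\}. \tag{3}$$
Thus $d\le1+\operatorname{rank}P$. Only the effect of the actions needs to have low rank.

We use the following *spanner fact*. For an $n$-dimensional space of functions on a finite set, there are points $s_1,\dots,s_n$ with $\max_s|f(s)|\le\sum_i|f(s_i)|$ for every $f$ in the space. To see this, choose $n$ evaluation functionals with maximal absolute determinant and apply Cramer's rule.

Inequalities between vectors are coordinatewise, and $0<\epsilon\le1$.

## 4 Approach, Algorithm and Analysis

We first reduce the problem to finding a single deterministic policy. We then give a simple way to find it, followed by a nearly optimal one.

### 4.1 Reduce Sparsity to Domination

Say that $\sigma$ is *$D$-dominated* by $x$ if $x^\sigma\le Dx$. For $D>1$, the vector $(Dx-x^\sigma)/(D-1)$ is then nonnegative and satisfies (1), so it is again an occupancy. If every occupancy has a $D$-dominated policy, this step can be repeated.

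**Algorithm 1: Geometric peeling**

**Input.** An occupancy $x_0=x$, a factor $D>1$ and a budget $k$.

1. For $i=0,\dots,k-1$, find a deterministic $\sigma_i$ with $x^{\sigma_i}\le Dx_i$, and set $x_{i+1}=(Dx_i-x^{\sigma_i})/(D-1)$.
2. Return the mixture $\mu$ giving $\sigma_i$ weight proportional to $(1-1/D)^i$.

With $\lambda=1/D$, induction gives
$$x=\sum_{i<k}\lambda(1-\lambda)^ix^{\sigma_i}+(1-\lambda)^kx_k. \tag{4}$$
Hence $x^\mu\le x/(1-(1-\lambda)^k)$. In particular, $k=\lceil D\ln(2/\epsilon)\rceil$ ensures $x^\mu\le(1+\epsilon)x$.

### 4.2 Domination with One RL Oracle Call

Extremely unlikely actions can be removed at little cost. The following lemma is proved in Appendix A.

**Lemma 4.1** (Truncation). *Let $\tau_0=(1-\gamma)/(26Ad^3)$. For every occupancy $x$ there is a stationary policy $\tilde\pi$ with $x^{\tilde\pi}\le3x$ whose positive action probabilities are all at least $\tau_0$.*

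Let $\tilde\rho=\rho^{\tilde\pi}$. Apply the spanner fact to the functions $g/\tilde\rho$, $g\in L$, on the support of $\tilde\rho$. Give each spanner state $s_i$ the cost $1/\tilde\rho(s_i)$, give the other states cost zero, and allow only the actions used by $\tilde\pi$.

In this scalar RL problem $\tilde\pi$ has normalized cost at most $d$. Any deterministic $\sigma$ within a factor two of optimal therefore satisfies $\rho^\sigma\le2d\tilde\rho$, and so $x^\sigma\le(6d/\tau_0)x$. This proves the following.

**Proposition 4.2.** *Algorithm 1 can be run with $D=156Ad^4/(1-\gamma)$, using one approximate scalar RL call per stored policy.*

### 4.3 The Main Construction

The factor $1/(1-\gamma)$ above comes from rare actions. Such an action may be the only exit from a region, in which case deleting it greatly increases the time spent there. Playing it with probability one may instead greatly overuse it. Moreover, a rare action can be negligible at each individual state and essential over many states together.

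We therefore select actions for groups of states. The next lemma supplies groups on which a weighted sum controls a maximum.

**Lemma 4.3** (Saturation). *Let $J$ be a finite set, $F\subseteq\mathbb R^J$ a nonzero subspace of dimension at most $d$, and $0<\delta\le1$. There is a compact set $\mathcal N\subseteq\mathbb R_+^J$ containing $0$ such that:*

1. *If $\nu\in\mathcal N$ and $0\le\nu'\le\nu$, then $\nu'\in\mathcal N$.*
2. *Every $\nu\in\mathcal N$ has $\|\nu\|_1\le2d\ln(2d/\delta)$.*
3. *If $\nu\in\mathcal N$ and $\nu+t\mathbf 1_s\notin\mathcal N$ for all $t>0$, there is a set $E$ with $s\in E\subseteq\{s\}\cup\operatorname{supp}\nu$ and*
$$\max_{u\in E}|f(u)|\le\sum_{u\in E}\nu(u)|f(u)|+\delta\max_{u\in J}|f(u)|\qquad\text{for all }f\in F. \tag{5}$$

It matters that the sum in (5) runs only over $E$: the group is controlled by its own weights.

**Theorem 4.4** (Domination). *Let $x$ be an occupancy with state marginal $\rho$, and let $0<\tau\le1/2$. Suppose that at most $d$ pairs satisfy $0<x(s,a)<\tau\rho(s)$. Then some deterministic policy $\sigma$ satisfies*
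$$x^\sigma\le5dA\ln(4d/\tau)\,x.$$

Both proofs are in Appendix B. We raise a potential $V$ as far as possible while its Bellman residuals, weighted by $x$, stay in the sets $\mathcal N$. Every state then belongs to a group satisfying (5), and we choose its action accordingly. By (2), the total residual is the same under $\sigma$ and under $x$. Property 2 bounds this total, and property 3 converts it into a pointwise bound on $x^\sigma/x$.

### 4.4 Convergence and Sparsity

**Theorem 4.5** (Geometric Decomposition). *Let $D=15dA\ln\frac{104Ad^4}{1-\gamma}$. For every policy $\pi$ there are deterministic policies $\sigma_0,\sigma_1,\dots$ with*
$$x^\pi=\sum_{i\ge0}\frac1D\Big(1-\frac1D\Big)^ix^{\sigma_i}.$$
*A mixture $\mu$ of the first $\lceil D\ln(2/\epsilon)\rceil$ of them satisfies $x^\mu\le(1+\epsilon)x^\pi$.*

*Proof.* By Lemma 4.1 and Theorem 4.4 with $\tau=\tau_0$, every occupancy has a $D$-dominated policy. Apply (4). ∎

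Since both occupancies have mass one, this also gives $\|x^\mu-x^\pi\|_1\le2\epsilon$. If only an additive guarantee is wanted, the discount factor can be removed entirely (Appendix C).

**Theorem 4.6** (Discount-Free Sparsity). *For every policy $\pi$ there is a mixture $\mu$ of at most $\lceil25dA\ln(10dA/\epsilon)\ln(4/\epsilon)\rceil$ deterministic policies with $\|x^\mu-x^\pi\|_1\le\epsilon$.*

Applying the two theorems to a feasible policy gives the consequence for constrained RL.

**Corollary 4.6.1.** *Consider a feasible problem with any number of measurements.*

- *If $\|\boldsymbol c(s,a)\|\le1$ in some norm, a mixture of the size in Theorem 4.6 has its measurement vector within $\epsilon$ of $\Omega$ in that norm.*
- *If the constraints are budgets on nonnegative costs, a mixture of the size in Theorem 4.5 meets all of them within a factor $1+\epsilon$. No bound on the costs is needed.*

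The next result, proved in Appendix D, shows that these sizes are nearly optimal.

**Theorem 4.7** (Memory Lower Bounds). *Let $d,A\ge2$. In each case below there are an MDP of occupancy rank at most $d$ and an occupancy $x$ with the stated property. The implied constants are absolute.*

*(a) For every $\gamma$ and all sufficiently small $\epsilon$, any mixture with $\|x^\mu-x\|_1\le\epsilon$ uses $\Omega(dA\log\frac1\epsilon)$ policies.*

*(b) For all $\gamma$ sufficiently close to one, any mixture with $x^\mu\le2x$ uses $\Omega(dA\log\frac1{1-\gamma})$ policies.*

In particular, the factor $D$ in Theorem 4.5 is optimal up to a constant as $\gamma\to1$.

## 5 Episodic Problems

In an episodic MDP the states form layers $\mathcal S_1,\dots,\mathcal S_H$, which are visited in order. We set $x^\pi(s,a)=\Pr^\pi(\text{visit }(s,a))/H$. The MDP has *rank at most $d$* if, in each layer, the state distributions of all policies span at most $d$ dimensions. Section 4.1 applies unchanged. Here the logarithmic gap closes.

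**Theorem 5.1** (Rank). *In an episodic MDP of rank at most $d$, every policy $\pi$ has a mixture $\mu$ of $\lceil dAH\ln(2/\epsilon)\rceil$ deterministic policies with $x^\mu\le(1+\epsilon)x^\pi$. For $d\ge3$, $H\ge2\lceil\log_2d\rceil+2$ and sufficiently small $\epsilon$, $\Omega(dAH\log\frac1\epsilon)$ policies can be necessary even for $\ell_1$ error $\epsilon$.*

Let $p^*(s)=\max_\pi\Pr^\pi(\text{visit }s)$, and let $A_s$ be the number of actions at $s$. The *coverability* is $\max_h\sum_{s\in\mathcal S_h}A_sp^*(s)$. It often substitutes for low rank in sample complexity bounds, but it gives a different rate for memory.

**Theorem 5.2** (Coverability). *Let $k\ge C\ge5$ and $H\ge8$. Over episodic MDPs of coverability at most $C$ and their policies $\pi$, the worst-case value of $\min_\mu\|x^\mu-x^\pi\|_1$, where $\mu$ mixes $k$ deterministic policies, is*
$$\Theta\Big(\min\Big\{\sqrt{C/k},\ C\sqrt H/k\Big\}\Big).$$

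Both theorems are proved in Appendix E.

## 6 Conclusion

In a low-rank MDP, the number of deterministic policies needed for constrained RL is nearly linear in $dA$ and logarithmic in the inverse accuracy, however many constraints there are. Under coverability alone, the dependence on accuracy is polynomial.

These results concern the size of the mixture. The constructions use the model and a target occupancy, and we prove no sample complexity bound or running time for the construction in Theorem 4.4. We also leave open whether the second logarithm in Theorem 4.6 is needed.

## References

A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.

I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 199, 1994.

E. Altman. *Constrained Markov Decision Processes*. CRC Press, 1999.

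Anonymous. A reduction approach to constrained reinforcement learning. Manuscript under double-blind review.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.

C. Combettes and S. Pokutta. Revisiting the approximate Carathéodory problem via the Frank-Wolfe algorithm. arXiv:1911.04415, 2019.

F. Dufour and T. Prieto-Rumeau. Absorbing Markov decision processes: Geometric properties and sufficiency of finite mixtures of deterministic policies. arXiv:2512.17511, 2025.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*, 68, 2004.

E. Eaton, M. Hussing, M. Kearns, A. Roth, S. Sengupta, and J. Sorrell. Intersectional fairness in reinforcement learning with large state and constraint spaces. arXiv:2502.11828, 2025.

J. Edmonds. Optimum branchings. *J. Res. Nat. Bur. Standards*, 71B, 1967.

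E. Feinberg and A. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. arXiv:1806.06170, 2018.

E. Feinberg and U. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Math. Oper. Res.*, 37, 2012.

A. Huang, J. Chen, and N. Jiang. Reinforcement learning in low-rank MDPs with density features. arXiv:2302.02252, 2023.

S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. *NeurIPS*, 2015.

H. Le, C. Voloshin, and Y. Yue. Batch policy learning under constraints. *ICML*, 2019.

V. Mirrokni, R. Paes Leme, A. Vladu, and S. Wong. Tight bounds for approximate Carathéodory and beyond. *ICML*, 2017.

S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, and R. Schapire. Reinforcement learning with convex constraints. *NeurIPS*, 2019.

V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

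B. Vatinlen, F. Chauvet, P. Chrétienne, and P. Mahey. Simple bounds and greedy algorithms for decomposing a flow into a minimal set of paths. *European J. Oper. Res.*, 185, 2008.

T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

## A Proofs of Equation (3) and Lemma 4.1

**Equation (3).** Let $W$ be the span in (3), let $u$ be the uniform policy, and let $P_\pi$ be the transition matrix of a stationary policy $\pi$. Subtracting two copies of (1) gives
$$(I-\gamma P_u^\top)(\rho^\pi-\rho^u)=\gamma(P_\pi-P_u)^\top\rho^\pi\in W.$$
The differences $\rho^\pi-\rho^u$ span a space of dimension $d-1$, and $I-\gamma P_u^\top$ is invertible. Hence $d-1\le\dim W$.

Conversely, obtain $\pi$ from $u$ by moving probability $1/(2A)$ from $a'$ to $a$ at $s$. Then $\rho^\pi(s)>0$, so the right side is a positive multiple of $P(\cdot|s,a)-P(\cdot|s,a')$. Thus the image spans $W$. ∎

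**A sensitivity bound.** Fix a state $z$ and a stationary policy $\pi$. Define
$$V=(I-\gamma P_\pi)^{-1}\mathbf 1_z,\qquad Q(s,a)=\mathbf 1_z(s)+\gamma PV(s,a),\qquad g(s)=\max_a\big(V(s)-Q(s,a)\big)\ge0.$$
By (2), every stationary $\pi'$ satisfies
$$\rho^{\pi'}(z)-\rho^\pi(z)=\sum_{s,a}x^{\pi'}(s,a)\big(Q(s,a)-V(s)\big). \tag{6}$$
We claim that
$$\sum_s\rho^\pi(s)g(s)\le\frac{13d^3}{1-\gamma}\,\rho^\pi(z). \tag{7}$$

Let $\sigma$ choose actions attaining $g$. Let $\varphi(t)$ be the occupancy of $z$ under the stationary policy $(1-t)\pi+t\sigma$. By (6), $0\le\varphi(t)\le\varphi(0)$ on $[0,1]$, and the left side of (7) equals $-\varphi'(0)$.

By (3), $P_\sigma-P_\pi$ has rank less than $d$. Cramer's rule therefore gives $\varphi=p/q$ for polynomials of degree less than $d$, with $q(t)=\prod_i(1-t\lambda_i)$. Here the $\lambda_i$ are the nonzero eigenvalues of $\gamma(I-\gamma P_\pi)^{-1}(P_\sigma-P_\pi)$, so $|\lambda_i|\le2/(1-\gamma)$.

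On $[0,t_0]$, where $t_0=(1-\gamma)/(2d)$, we have $|q|\le e$ and hence $|p|\le e\varphi(0)$. Markov's inequality for polynomials gives $|p'(0)|\le(2d^2/t_0)\,e\varphi(0)$. Also $|q'(0)|\le2d/(1-\gamma)$. Since $\varphi'(0)=p'(0)-\varphi(0)q'(0)$ and $4e+2<13$, claim (7) follows.

**Proof of Lemma 4.1.** Let $\pi$ generate $x$, and call an action *tiny* if $\pi(a|s)<\tau_0$. For $t\in[0,1]$, form $\pi_t$ by multiplying the tiny probabilities by $t$ and renormalizing. The normalizer $U_t(s)$ is at least $1-A\tau_0\ge25/26$.

Fix $z$, and take $V,Q,g$ with respect to $\pi_t$. Equations (6) and (7) give
$$\frac{d}{dt}\rho^{\pi_t}(z)=\sum_s\frac{\rho^{\pi_t}(s)}{U_t(s)}\sum_{a\text{ tiny}}\pi(a|s)\big(Q(s,a)-V(s)\big)\ge-2A\tau_0\sum_s\rho^{\pi_t}(s)g(s)\ge-\rho^{\pi_t}(z).$$
Hence $\rho^{\pi_0}\le e\rho^\pi$. Since $\pi_0\le\frac{26}{25}\pi$, the policy $\tilde\pi=\pi_0$ satisfies $x^{\tilde\pi}\le3x$. ∎

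## B Proofs of Lemma 4.3 and Theorem 4.4

### B.1 Proof of Lemma 4.3

Let $e_s\in F^*$ be evaluation at $s$. The set $B=\operatorname{conv}\{\pm e_s:s\in J\}$ has nonempty interior in $F^*$. Fix a Euclidean structure on $F^*$, and for $\nu\in\mathbb R_+^J$ define
$$Z(\nu)=\delta B+\sum_s\nu(s)[-e_s,e_s],\qquad G(\nu)=\ln\frac{\operatorname{vol}Z(\nu)}{\operatorname{vol}Z(0)}.$$
The support function of $Z(\nu)$ at $f\in F$ is $\delta\|f\|_\infty+\sum_s\nu(s)|f(s)|$. Its volume is a polynomial in $\nu$, so $G$ is smooth.

Write $\|\cdot\|_Z$ for the norm with unit ball $Z=Z(\nu)$. For $e_s\ne0$, let $v$ be the volume of the projection of $Z$ onto $e_s^\perp$. Adding $t[-e_s,e_s]$ to $Z$ increases its volume by $2t|e_s|v$. Since $Z$ is symmetric, its longest chord parallel to $e_s$ has length $2|e_s|/\|e_s\|_Z$. Thus $\operatorname{vol}Z\le2|e_s|v/\|e_s\|_Z$, and
$$\partial_sG(\nu)\ge\|e_s\|_{Z(\nu)}. \tag{8}$$
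This also holds when $e_s=0$. Now set
$$\mathcal N=\{\nu\ge0:\ \|\nu'\|_1\le G(\nu')\text{ whenever }0\le\nu'\le\nu\}.$$
This set is closed, contains $0$, and has property 1.

For property 2, use $Z(\nu)\subseteq(\delta+\|\nu\|_1)B$. For $\nu\in\mathcal N$, the number $y=\|\nu\|_1/d$ then satisfies
$$y\le\ln(1+yd/\delta)\le\ln(d/\delta)+\ln(1+y)\le\ln(2d/\delta)+y/2.$$
This proves property 2 and compactness.

For property 3, let $\nu^t$ maximize $\|\nu'\|_1-G(\nu')$ over $0\le\nu'\le\nu+t\mathbf 1_s$. The maximum is positive, whereas $\nu\in\mathcal N$, so $\nu^t(s)>\nu(s)$. Thus $E_t=\operatorname{supp}\nu^t$ contains $s$ and lies in $\{s\}\cup\operatorname{supp}\nu$.

Each coordinate $u\in E_t$ can be decreased, so optimality gives $\partial_uG(\nu^t)\le1$. By (8), $e_u\in Z(\nu^t)$. Consequently
$$\max_{u\in E_t}|f(u)|\le\sum_{u\in E_t}\nu(u)|f(u)|+t|f(s)|+\delta\|f\|_\infty\qquad(f\in F).$$
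Some set $E$ equals $E_t$ along a sequence $t\to0$. Taking the limit proves (5). ∎

### B.2 Proof of Theorem 4.4

Keep only the states with $\rho(s)>0$ and the actions with $x(s,a)>0$. By (1), a policy using these actions never leaves these states.

At each state, list the actions $a_1(s),a_2(s),\dots$ in nonincreasing order of $x$, and write $x_j(s)=x(s,a_j(s))$. Call $(s,j)$ *exceptional* if $x_j(s)<\tau\rho(s)$. There are at most $d$ exceptional pairs.

Let $J_j$ be the set of states for which $(s,j)$ exists and is not exceptional. For each nonempty $J_j$, let $\mathcal N_j$ be given by Lemma 4.3 with $\delta=\tau/2$ and
$$F_j=\{(g(s)/x_j(s))_{s\in J_j}:g\in L\}.$$

**Step 1: a maximal potential.** For a nonnegative function $V$ on the states, define
$$q_j(s)=\min_{i\le j}\gamma PV(s,a_i(s)),\qquad \nu_j(s)=x_j(s)\big(V(s)-q_j(s)\big)_+.$$
Call $V$ *admissible* if $\nu_j|_{J_j}\in\mathcal N_j$ for every nonempty $J_j$, and $\nu_j(s)\le1$ for every exceptional pair.

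The admissible set is closed and contains $0$. It is also bounded: $\nu_1$ is bounded on it, and $V(s)\le\gamma\|V\|_\infty+\nu_1(s)/x_1(s)$. Choose an admissible $V$ maximizing $\sum_sV(s)$.

Put $\Phi=(1-\gamma)\langle\beta,V\rangle$. Equation (2), applied to $x$, and property 2 give
$$\Phi\le\sum_{s,j}\nu_j(s)\le2dA\ln(4d/\tau)+d. \tag{9}$$

**Step 2: every state belongs to a group.** Fix $s$ and raise $V(s)$ by $t>0$. No $q_j$ decreases, so no $\nu_j(u)$ with $u\ne s$ increases. The value $\nu_j(s)$ increases by at most $tx_j(s)$, and it stays zero for small $t$ if $V(s)<q_j(s)$.

By maximality, admissibility fails for every $t>0$. One of its finitely many conditions therefore fails along a sequence $t\to0$. By property 1, there is an index $j$ with $V(s)\ge q_j(s)$ for which one of the following holds.

- The pair $(s,j)$ is exceptional and $\nu_j(s)=1$. In this case set $E=\{s\}$.
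- We have $s\in J_j$ and $\nu_j|_{J_j}+t\mathbf 1_s\notin\mathcal N_j$ for all $t>0$. In this case take $E$ from property 3.

Call $(j,E)$ a *group*, and fix one such group for each $s$. In both cases $s\in E$, and $V(u)\ge q_j(u)$ for all $u\in E$.

**Step 3: the policy.** For each state $u$, let $j(u)$ be the largest index of a group containing $u$. Let $\sigma(u)$ be an action $a_i(u)$, with $i\le j(u)$, that attains $q_{j(u)}(u)$. Its residual is
$$b(u)=V(u)-\gamma PV(u,\sigma(u))=V(u)-q_{j(u)}(u)\ge0.$$
By (2), $\sum_u\rho^\sigma(u)b(u)=\Phi$. Since $q_j$ is nonincreasing in $j$, every group $(j,E)$ satisfies
$$\sum_{u\in E}\nu_j(u)\frac{\rho^\sigma(u)}{x_j(u)}=\sum_{u\in E}\rho^\sigma(u)\big(V(u)-q_j(u)\big)\le\sum_{u\in E}\rho^\sigma(u)b(u)\le\Phi. \tag{10}$$

**Step 4: domination.** Let $Y=\max_u\rho^\sigma(u)/x(u,\sigma(u))$, attained at $s$. Take a group $(j,E)$ containing $s$ with $j=j(s)$, and put $f=\rho^\sigma/x_j$. The ordering of the actions gives $Y\le f(s)$.

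If the group is exceptional, then $\nu_j(s)=1$ and (10) gives $Y\le\Phi$. Otherwise $f|_{J_j}\in F_j$, and on $J_j$ we have $f\le\rho^\sigma/(\tau\rho)\le Y/\tau$. Equations (5) and (10) then give $Y\le\Phi+Y/2$.

In both cases $Y\le2\Phi$. By (9), this is at most $4dA\ln(4d/\tau)+2d\le5dA\ln(4d/\tau)$. ∎

## C Proof of Theorem 4.6

Let $z=10dA/\epsilon\ge20$, $\tau=z^{-4}$ and $D=25dA\ln z$. Then $D\ge5dA\ln(4d/\tau)$ and $\tau\le1/(2A^2)$.

**Rounding.** We show that every occupancy $x$ is within $\ell_1$ distance $2A\tau$ of an occupancy $\tilde x$ satisfying the hypothesis of Theorem 4.4. Write $x(s,a)=\rho(s)\pi(a|s)$. Let $a_1(s)$ be a most likely action, and let $T$ be the set of pairs with $0<x(s,a)<\tau\rho(s)$. Consider the nonempty polytope of $t\in[0,\tau]^T$ satisfying
$$\sum_{(s,a)\in T}\rho(s)\big(t(s,a)-\pi(a|s)\big)\big(P(\cdot|s,a)-P(\cdot|s,a_1(s))\big)=0.$$
By (3), these equations have rank less than $d$. A vertex $t$ therefore has fewer than $d$ coordinates in $(0,\tau)$.

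Replace $\pi(a|s)$ by $t(s,a)$ on $T$, and let $a_1(s)$ absorb the difference. Its probability stays at least $1/A-A\tau\ge\tau$. For the resulting policy $\tilde\pi$, the vector $\tilde x(s,a)=\rho(s)\tilde\pi(a|s)$ satisfies (1) and has the required properties.

**Peeling.** Run Algorithm 1 from $x_0=x^\pi$, replacing $x_i$ by $\tilde x_i$ before each step. Equation (4) acquires the extra term $\sum_{i<k}(1-\lambda)^i(x_i-\tilde x_i)$. Its $\ell_1$ norm is at most
$$2A\tau D=50dA^2z^{-4}\ln z\le10dA^2z^{-3}\le\epsilon/2.$$
Discarding the remainder and normalizing adds error at most $2(1-\lambda)^k$. This is at most $\epsilon/2$ for $k=\lceil D\ln(4/\epsilon)\rceil$. ∎

## D Proof of Theorem 4.7

Both examples start at the root of a binary tree with deterministic transitions and $N$ exits. A deterministic policy takes exactly one exit.

Behind exit $\ell$ are states $(\ell,1),\dots,(\ell,J)$, each with one default action and $A-1$ *marked* actions. The target policy takes each exit with probability $1/N$. At $(\ell,j)$ it plays each marked action with probability $2^{-j}/A$.

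**(a)** Let $N=d$ and $J=\lfloor\frac14\log_2(1/\epsilon)\rfloor$. Exit $\ell$ leads to a uniformly random state $(\ell,j)$, from which every action leads to an absorbing state. Deterministic policies have only $N$ distinct state occupancies, so the rank is at most $d$.

Let $\delta_j=2^{-j}/(NA)$. Let $w(\ell,j,a)$ be the weight under $\mu$ of the policies that take exit $\ell$ and play the marked action $a$ at $(\ell,j)$. The occupancy error at this pair is at least $\kappa|w(\ell,j,a)-\delta_j|/J$, where $\kappa>0$ depends only on $\gamma$ and the tree.

For small $\epsilon$ we have $\epsilon\le\kappa\delta_J/(4J)$. Error at most $\epsilon$ then forces
$$\tfrac34\delta_j\le w(\ell,j,a)\le\tfrac54\delta_j.$$
Consequently $\sum_{\ell,j,a}w(\ell,j,a)/\delta_j\ge\frac34N(A-1)J$.

A policy of weight $w$ contributes at most one term $w/\delta_j$ for each $j$, and only when $w/\delta_j\le5/4$. Summing the geometric series, its total contribution is at most $5/2$. The mixture therefore uses at least $\frac3{10}N(A-1)J$ policies.

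**(b)** Let $N=\lfloor d/2\rfloor$ and $J=\lfloor\frac12\log_2\frac1{1-\gamma}\rfloor$. For $\gamma$ close to one, $\gamma^2\ge1/2$ and $1-\gamma^2\le2^{-J}/(AJ)$.

Exit $\ell$ now leads to a hub, which moves to a uniformly random state $(\ell,j)$. There the default action returns to the hub. A marked action leads to the absorbing state with probability $2^{j-J}$, and otherwise returns to the hub. For each exit the state occupancies lie on an affine line, so the rank is at most $2N\le d$.

Suppose a policy is absorbed with probability $p$ per cycle. Given the exit, its occupancy of the hub and of each $(\ell,j)$ is proportional to $1/(1-\gamma^2+\gamma^2p)$. The target has $p\ge2^{-J-1}$, so its denominator is at least $2^{-J-2}$.

If a deterministic $\sigma$ plays no marked action behind its exit, its hub occupancy is at least $NAJ/4$ times that of the target. Otherwise, let $j$ be the largest index at which it plays one. Then $p\le2^{j+1-J}/J$, and at that state-action pair
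$$\frac{x^\sigma}{x}\ge NA2^j\cdot\frac{2^{-J-2}}{3\cdot2^{j-J}/J}=\frac{NAJ}{12}.$$
If $x^\mu\le2x$, every policy thus has weight at most $24/(NAJ)$. At least $NAJ/24$ policies are needed. ∎

## E Proofs of Theorems 5.1 and 5.2

We may take the target $\pi$ to be Markov. In this appendix $\rho(s)$ denotes its probability of visiting $s$.

### E.1 Proof of Theorem 5.1

**Upper bound.** By Section 4.1, it suffices to find a $dAH$-dominated policy. Restrict to the support of $x^\pi$. In each layer, apply the spanner fact to the span of the state distributions divided by $\rho$. Put $c(s)=1/\rho(s)$ at the spanner states and $c(s)=0$ elsewhere. Let $V$ be the total cost-to-go under $\pi$.

We construct $\sigma$ layer by layer. Let $p_h$ be its state distribution in layer $h$. We maintain $\langle p_h,V\rangle\le dH$, which holds for $h=1$. The number $R=\langle p_h,c\rangle$ then satisfies
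$$\max_s p_h(s)/\rho(s)\le R\le dH.$$

Put $\theta=R/(dAH)\le1/A$. At each $s\in\mathcal S_h$, choose $\sigma(s)$ to minimize $PV(s,a)$ among the actions with $\pi(a|s)\ge\theta$. These actions carry probability at least $1-(A-1)\theta$. Since $V\ge0$,
$$\langle p_{h+1},V\rangle\le\frac{\langle p_h,V\rangle-R}{1-(A-1)\theta}\le\frac{dH-R}{1-(A-1)\theta}\le dH.$$
Moreover $p_h(s)/\big(\rho(s)\pi(\sigma(s)|s)\big)\le R/\theta=dAH$, as required.

**Lower bound.** Use the example of Appendix D(a) with the following tree. It branches into $n=\lfloor(d-1)/2\rfloor$ lanes, and each lane offers an exit in each of at least $H/2$ layers. Thus $N\ge nH/2$.

The distributions in any layer are spanned by at most $n$ tree states, $n$ uniform distributions behind exits, and the absorbing state. Hence the rank is at most $d$. The counting argument applies with $\kappa=1/H$. ∎

### E.2 Proof of Theorem 5.2

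**First upper bound.** Draw $k$ independent deterministic policies, choosing $\sigma(s)\sim\pi(\cdot|s)$ independently at each state. Their average probability of visiting $(s,a)$ is unbiased and has variance at most $p^*(s)\rho(s)\pi(a|s)/k$. By Cauchy–Schwarz, the expected $\ell_1$ error in each layer is at most $\sqrt{C/k}$.

**Second upper bound.** Start with $k$ copies of $\pi$ and make them deterministic one layer at a time. At a state $s$ of the current layer, let $p_i$ be the probability that copy $i$ visits $s$.

Place intervals of lengths $p_i$ end to end, and cut their union into consecutive pieces in the proportions $\pi(a|s)$. Give copy $i$ the action distribution induced on its interval, or any fixed action if $p_i=0$. The average occupancy is unchanged, and at most $A_s-1$ copies still randomize at $s$. Sample their actions independently.

The average occupancy is a martingale under this process. Fix a layer $h$. A sample at $s$ changes the visit probabilities in that layer by $(y-\mathbb Ey)/k$, where $y(s',a')$ is the probability that the affected copy visits both $s$ and $(s',a')$. Samples in later layers have no effect. Since $0\le y(s',a')\le p^*(s')$ and $\|y\|_1\le p^*(s)$,
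$$\sum_{s',a'}y(s',a')^2/p^*(s')\le p^*(s).$$

Adding variances, the final error $e_h$ in layer $h$ satisfies
$$\mathbb E\sum_{s',a'}\frac{e_h(s',a')^2}{p^*(s')}\le\frac1{k^2}\sum_s(A_s-1)p^*(s)\le\frac{CH}{k^2}.$$
Cauchy–Schwarz gives $\mathbb E\|e_h\|_1\le C\sqrt H/k$. Averaging over the layers completes both upper bounds.

**Lower bound.** Put
$$T=\min\{\lfloor H/2\rfloor-1,\ \lceil k/C\rceil\},\qquad n=\lceil2k/T\rceil,\qquad \delta=\frac{C-1}{4n}.$$
Then $CT/(20k)\le\delta<1$.

With probability $1-\delta$ the episode follows a dummy path with one action per state. Otherwise the agent chooses one of $n$ lanes, and then chooses when to exit it, at a step $t\le T$. Exiting lane $\ell$ at step $t$ leads to a state $(\ell,\omega)$, where $\omega$ is uniform on $\{\pm1\}^T$ conditioned on $\omega_t=1$. Such a state has one action and is copied through the remaining layers. The coverability is at most $1+2\delta n+2\delta n=C$.

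The target uses the $nT$ exits uniformly. A mixture of $k$ deterministic policies gives them weights $v_{\ell t}$, at least half of which are zero. Put $\Delta_{\ell t}=v_{\ell t}-1/(nT)$. In each of the last $H-T-1\ge H/2$ layers, the $\ell_1$ error is
$$\delta\sum_\ell\mathbb E_\omega\Big|\sum_t\Delta_{\ell t}(1+\omega_t)\Big|\ \ge\ \frac\delta{\sqrt2}\sum_\ell\|\Delta_\ell\|_2\ \ge\ \frac{\delta}{\sqrt{2T}}\|\Delta\|_1\ \ge\ \frac{\delta}{2\sqrt{2T}}.$$
Here $\omega$ is uniform on $\{\pm1\}^T$, and the first inequality uses symmetry and Khintchine's inequality.

The normalized error is therefore $\Omega(C\sqrt T/k)$. Since $T\ge\min\{H/4,k/C\}$, this matches the upper bounds. ∎
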